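\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathcal R}
\newcommand{\Pol}{\mathcal P}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathcal W}
\newcommand{\Sx}{\mathcal S}
\newcommand{\N}{\mathscr N}
\newcommand{\op}{\mathrm{op}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Dual ascent solves least squares fitting of exponentials\\
when the model order is stable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual ascent on Hankel matrices fits sums of exponentials in a triangularly
weighted norm. We give a version for the ordinary least squares error, with a
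penalty on the number of terms. For arbitrary complex data of odd length $N$, we
prove that there is no duality gap and that the iterates converge to the global
minimizer, provided that the optimal order $r$ satisfies $1\le r\le (N-1)/8$ and
stays optimal when the penalty parameter is multiplied or divided by
$e^{Cr^2}(\log N)^{11/2}$. No noise model or frequency separation is assumed. A
second criterion, stated in terms of a singular value, is polynomial in $r$.

For fixed $r$, white Gaussian noise and a suitable penalty, the method computes
the maximum likelihood estimator with high probability. This holds up to a noise
level within logarithmic factors of that at which the order can no longer be
identified.
\end{abstract}

\section{Introduction and Motivation}

Let $f=(f_0,\dots,f_{2n})$ be $N=2n+1$ samples of a complex signal, to be
approximated by a short sum $x_k=\sum_p c_p\lambda_p^k$ with
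$c_p,\lambda_p\in\C$. We call the rank of the Hankel matrix
$H(x)=(x_{i+j})_{i,j=0}^n$ the \emph{order} of $x$, and write $\R_r$ for the set
of vectors of order at most $r$. For $r\le n$ this is the closure of the set of
sums of $r$ exponentials. The fit and the number of terms are found together by
solving
\begin{equation}\label{prob}
\min_{x\in\C^N}\ \sigma_0^2\rank H(x)+\|x-f\|^2,
\end{equation}
where $\sigma_0>0$ and $\|\cdot\|$ is the Euclidean norm (for matrices, the
Frobenius norm).

Andersson, Carlsson and Olsson \cite{ACO} applied dual ascent to the variant of
\eqref{prob} with misfit $\|H(x)-H(f)\|^2$. Their work leaves two questions. The
first is when the method solves the non-convex problem, and not only its convex
relaxation. The second concerns the misfit, which gives sample $k$ the weight
$w_k=n+1-|k-n|$. In their experiments dual ascent always beat ESPRIT in this
norm, but usually lost in the Euclidean norm, which is the relevant one for white
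noise. We address both questions.

We use the row weights
\begin{equation}\label{weights}
a_i=\frac1L\Big(\frac1{i+1}+\frac1{n+1-i}\Big),\qquad
L=2\sum_{j=1}^{n+1}\frac1j\asymp\log N,
\end{equation}
and put $\Phi x=(\sqrt{a_i}\,x_{i+j})_{i,j=0}^n$. Since $\sum a_i=1$, the
diagonal matrix $\Phi^*\Phi$ is at most $I$. Hence
$Jx=(\Phi x,(I-\Phi^*\Phi)^{1/2}x)$ is an isometry into the space of pairs
$\xi=(X,y)$ of a matrix and a vector. Problem \eqref{prob} is then exactly the
minimization of
\[
\N(\xi)=\sigma_0^2\rank X+\|\xi-Jf\|^2
\]
over the subspace $\M=J\C^N$. Dual ascent with unit step length minimizes
$\N(\xi)+\re\langle\Lambda^t,\xi\rangle$, and adds the $\M^\perp$-component of the
minimizer to $\Lambda^t$. We start at $\Lambda^0=0$. In terms of
$Z^t=(Z_1^t,Z_2^t)=Jf-\Lambda^t/2$ the scheme is
\begin{equation}\label{da}
\xi^{t+1}=(\mathfrak S(Z_1^t),Z_2^t),\qquad x^{t+1}=J^*\xi^{t+1},\qquad
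Z^{t+1}=Z^t-\tfrac12(\xi^{t+1}-Jx^{t+1}),
\end{equation}
where $\mathfrak S$ sets the singular values below $\sigma_0$ to zero. As in
\cite{ACO}, a step costs one singular value decomposition.

\subsection{Contributions and Results}

We prove two kinds of guarantee for \eqref{da}:
\begin{itemize}
\item a deterministic one, which only asks that the order selected by
\eqref{prob} is sufficiently insensitive to $\sigma_0$;
\item a statistical one, which for fixed order is optimal up to logarithmic
factors for each individual signal.
\end{itemize}
Throughout, $C$ is a sufficiently large absolute constant whose value may change,
and $\N^{**}$ is the convex envelope of $\N$.

\begin{definition}\label{def}
Given $f$ and $\sigma_0>0$, dual ascent is \emph{exact of order $r$} if:
\begin{enumerate}
\item[(i)] Problem \eqref{prob} has a unique global minimizer $x^\star$. It has
order $r$ and is the unique point of $\R_r$ closest to $f$.
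\item[(ii)] $Jx^\star$ is the unique minimizer of $\N^{**}$ over $\M$, and
$\N^{**}(Jx^\star)=\N(Jx^\star)$.
\item[(iii)] The sequence $x^t$ converges to $x^\star$, eventually at a geometric
rate. For $0<\delta\le1$ there is a $t\le CNr^{12}L^{16}\log(2/\delta)$ with
$\|x^t-x^\star\|\le\delta\sigma_0$.
\end{enumerate}
\end{definition}

The gain from allowing an $r$th exponential is measured by
\[
\Delta_r=\big(\dist(f,\R_{r-1})^2-\dist(f,\R_r)^2\big)^{1/2}.
\]
If \eqref{prob} has a minimizer of order $r$, then comparison with the orders
$r\pm1$ gives $\Delta_{r+1}\le\sigma_0\le\Delta_r$. Our main result says that, for
fixed $r$, this necessary condition is sufficient for exactness once it holds with
a polylogarithmic margin.

\begin{theorem}\label{main}
Let $f\in\C^N$, $1\le r\le n/4$ and $\sigma_0>0$. If
\begin{equation}\label{elbow}
Cr^{7/2}L^{11/2}\,\Delta_{r+1}\ \le\ \sigma_0\ \le\ e^{-Cr^2}L^{-1}\Delta_r,
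\end{equation}
then dual ascent is exact of order $r$. In particular this is so if \eqref{prob}
has a minimizer of order $r$ for each of the parameters $\sigma_0/\Gamma$ and
$\Gamma\sigma_0$, where $\Gamma=e^{Cr^2}L^{11/2}$.
\end{theorem}

The nodes may be damped, growing or confluent, and the residual may carry far more
energy than the fit. In the case of white noise we obtain the following.

\begin{theorem}\label{gauss}
Let $x^\circ$ have order $r$, $1\le r\le n$, and let $f-x^\circ$ have independent
circular complex Gaussian entries of variance $\varepsilon^2>0$. If
\[
Cr^{7/2}L^{11/2}\,\varepsilon\ \le\ \sigma_0\ \le\ \sigma_r(\Phi x^\circ)/9,
\]
then with probability at least $1-1/N$ dual ascent is exact of order $r$, and so
converges to the maximum likelihood estimator over $\R_r$. If $r\le n/4$, this
range of $\sigma_0$ is non-empty as soon as
\[
\dist(x^\circ,\R_{r-1})\ge e^{Cr^2}L^{13/2}\,\varepsilon .
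\]
If instead $\dist(x^\circ,\R_{r-1})\le\varepsilon/2$, then no method finds the
correct order with probability $3/4$ both for $x^\circ$ and for a nearest point in
$\R_{r-1}$.
\end{theorem}

For one sinusoid of amplitude $c$ we have $\sigma_1(\Phi x^\circ)=|c|\sqrt{n+1}$,
so amplitudes $|c|\ge C\varepsilon L^{11/2}/\sqrt N$ are covered. With constant row
weights, exactness fails as soon as $|c|=o(\varepsilon)$
(Proposition~\ref{flat}).

Both exactness results are derived from Theorem~\ref{general}, whose constants are
polynomial in $r$. The factor $e^{Cr^2}$ enters only when a singular value is
converted into a distance (Proposition~\ref{distance}), and we do not prove a
polynomial bound for that step. The exponents are not optimized and are not meant
as practical advice on $\sigma_0$. We treat odd $N$ only, and the nodes are not
constrained to the unit circle.

\subsection{Related work}

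The convex envelope of a rank penalty plus a Frobenius misfit was computed by
Larsson and Olsson \cite{LO}. The papers \cite{ACO,AC1,GRG} give a test for
exactness of the resulting relaxations. It involves the singular values at an
optimal multiplier, so it applies after the dual problem has been solved.
Andersson and Carlsson \cite{AC1} also allow weighted misfits. They observe that
convexity is kept if the misfit dominates the Frobenius norm, and the second
component of $J$ is a form of this observation.

Row and column weights have often been used to make the Frobenius norm resemble
the Euclidean one. See the work of Gillard and Zhigljavsky and of Zvonarev and
Golyandina surveyed in \cite{GU}, and Carlsson \cite[Example 2.13]{Ca}. On the half
line the idea appears in the scaled Hankel operator of \cite{GLP}. The choice
\eqref{weights} has a different aim, namely to make the multiplier small in
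operator norm.

The closest a priori result known to us is due to Cifuentes
\cite[Theorem~1.1]{Ci}. He shows that a different, semidefinite, relaxation of the
Euclidean problem is exact for data close enough to a feasible point at which the
constraints meet non-tangentially in the sense of \cite{AC2}. That theorem does not
specify the size of the neighborhood. Our Theorem~\ref{lift} is a quantitative form
of non-tangentiality, uniform in the nodes.

Statistical guarantees are known for other estimators, such as atomic norm
denoising under separation \cite{TBR} and ESPRIT for clustered frequencies
\cite{LLF}. Ostrovskii \cite{Os} gives a tractable, nearly minimax denoiser for
arbitrary nodes, and also uses the mean of a Christoffel function. These methods do
not compute or certify a solution of \eqref{prob}. Finally, a condition similar in
spirit to \eqref{elbow} was introduced for $k$-means clustering in \cite{ORSS}.

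\section{Preliminaries}\label{prelim}

We write $\|\cdot\|_\op$ for the operator norm and $m$ for normalized arc length on
the unit circle $\T$. The space $\Pol_d$ of polynomials of degree at most $d$ is
identified with $\C^{d+1}$, so that $\|p\|^2=\int|p|^2dm$. A vector $x\in\C^N$ acts
on $\Pol_{2n}$ by $x(p)=\sum x_kp_k$, and $p_1^TH(x)p_2=x(p_1p_2)$.

We use Kronecker's theorem in the following form, see \cite{HR} or
\cite[Section~3]{GU}. If $x$ has order $r\le n$, there is a non-zero $q\in\Pol_r$,
unique up to a scalar, such that $x$ annihilates $q\Pol_{2n-r}$. Moreover
$\ker H(x)=q\Pol_{n-r}$. Conversely, a vector which annihilates such a space lies
in $\R_r$. For $x$ of order $r$ and $X=\Phi x$ we set
\[
\Sx_x=\Big\{g\in\C^N:\ \sum\bar g_kz^k\in q^2\Pol_{2n-2r}\Big\},\qquad
\W_x=\{W:\ X^*W=0,\ WX^*=0\}.
\]
If $P$ and $Q$ project orthogonally onto the ranges of $X$ and $X^*$, then the
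projection onto $\W_x$ is $\Pi W=(I-P)W(I-Q)$. Thus $\|\Pi W\|_\op\le\|W\|_\op$ and
\begin{equation}\label{proj}
\|W-\Pi W\|^2\le\|PW\|^2+\|WQ\|^2\le2r\|W\|_\op^2 .
\end{equation}
The next fact is known, see \cite[Section~3.5]{GU}.

\begin{proposition}\label{normal}
If $x$ has order $r\le n$ and is a point of $\R_r$ closest to $f$, then
$f-x\in\Sx_x$.
\end{proposition}
\begin{proof}
The equations $x(qp)=0$, $p\in\Pol_{2n-r}$, have full rank in $x$. They therefore
define a manifold of pairs $(q,x)$, lying over $\R_r$, whose tangent vectors are the
solutions of $\dot x(qp)=-x(\dot qp)$. The functionals $p\mapsto x(\dot qp)$ on
$\Pol_{2n-r}$, with $\dot q\in\Pol_r$, vanish on $q\Pol_{2n-2r}$. By the uniqueness
of $q$ they form a space of dimension $r$, so they exhaust the functionals with that
property. Hence every $\dot x$ which annihilates $q^2\Pol_{2n-2r}$ is tangent to a
curve in $\R_r$. These $\dot x$ form the complex subspace $\Sx_x^\perp$, and $f-x$
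is orthogonal to it.
\end{proof}

We also need three facts on orthogonal polynomials \cite[Chapters~1--2]{Si}. Let
$\varphi_0,\varphi_1,\dots$ be the orthonormal polynomials for $|q|^2dm$. Fix $k$,
and put $\varphi=\varphi_k$ and $\varphi^*(z)=z^k\overline{\varphi(1/\bar z)}$. Then
$\varphi$ has all its zeros in the open unit disc. The Christoffel--Darboux and
Bernstein--Szeg\H{o} formulas state that
\begin{align}
\sum_{j=0}^k\varphi_j(z)\overline{\varphi_j(w)}
&=\frac{\varphi^*(z)\overline{\varphi^*(w)}
 -z\bar w\,\varphi(z)\overline{\varphi(w)}}{1-z\bar w},\label{CD}\\
\|qp\|^2&=\int|p|^2|\varphi|^{-2}dm,\qquad p\in\Pol_k.\label{BS}
\end{align}

\section{The weighted Hankel operator}

Exactness will follow when the residual is small compared with $\sigma_r(\Phi x)$.
Here we relate both quantities to the original problem.

\subsection{The size of a residual}

For $g\in\C^N$ put
\[
\eta(g)=\min\{\|W\|_\op:\Phi^*W=g\},\qquad
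\nu(g)=\max\{|\langle g,y\rangle|:y\in\R_1,\ \|y\|=1\}.
\]
Here $(\Phi^*W)_k=\sum_{i+j=k}\sqrt{a_i}\,W_{ij}$. If $y$ has order at most $d$, the
nuclear norm of $\Phi y$ is at most $\sqrt d\,\|y\|$, so
\begin{equation}\label{pair}
|\langle g,y\rangle|\le\sqrt d\,\eta(g)\|y\|,\qquad y\in\R_d .
\end{equation}
In particular $\nu\le\eta$. The converse below is an elementary relative of the
description of trace class Hankel operators in \cite{Pe}.

\begin{proposition}\label{noise}
We have $\eta(g)\le3L^{3/2}\nu(g)$ for all $g$. If $g$ has independent circular
Gaussian entries of variance $\varepsilon^2$, then $\eta(g)\le CL^{3/2}\varepsilon$
with probability at least $1-1/N$.
\end{proposition}
\begin{proof}
In both cases we take $W_{ij}=g_{i+j}/(w_{i+j}\sqrt{a_i})$, so that $\Phi^*W=g$.

Let $\kappa(\rho)^2=\sum_{k=0}^{2n}\rho^{2k}$. Then
$|\sum g_kz^k|\le\nu(g)\kappa(|z|)$. With $h_k=(1-\frac{w_k}{2n+2})g_k$ we have
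\[
\frac{g_k}{w_k}=\frac{h_k}{k+1}+\frac{h_k}{2n+1-k},
\]
which splits $W$ as $W'+W''$. The numbers $w_k/(n+1)$ are the Fourier coefficients
of $z^n$ times a Fej\'er kernel, so $|\sum h_kz^k|\le\frac32\nu(g)\kappa(|z|)$. The
Hankel matrix $(h_{i+j}\rho^{i+j})$ therefore has operator norm at most
$\frac32\nu(g)\kappa(\rho)$. Now
\[
W'_{ij}=\int_0^1 a_i^{-1/2}\rho^i\cdot h_{i+j}\rho^{i+j}\cdot\rho^j\ 2\rho\,d\rho,
\]
and $a_i^{-1}\rho^{2i}\le L(i+1)\rho^{2i}\le L\kappa(\rho)^2$. Hence
\[
\|W'\|_\op\le\tfrac32\sqrt L\,\nu(g)\int_0^1\kappa(\rho)^2\,2\rho\,d\rho
\le\tfrac32L^{3/2}\nu(g).
\]
Reversing all indices gives the same bound for $W''$.

For the second claim we use \cite[Theorem~1.5]{Tr}. For $d\times d$ matrices $B_l$
and independent real standard Gaussians $\gamma_l$, it gives
$\mathbb P(\|\sum\gamma_lB_l\|_\op\ge s)\le2d\,e^{-s^2/(2v)}$, where
$v=\max(\|\sum B_lB_l^*\|_\op,\|\sum B_l^*B_l\|_\op)$. Expand $W$ in the real and
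imaginary parts of the $g_k$. Each $B_l$ lives on one antidiagonal, so $v$ is the
largest row or column sum of the matrix $\varepsilon^2/(a_iw_{i+j}^2)$. Since
$1/a_i\le L\min(i+1,n+1-i)\le Lw_{i+j}$ and $\sum1/w_k\le L$, we get
$v\le\varepsilon^2L^2$. Take $s=CL^{3/2}\varepsilon$.
\end{proof}

\subsection{The smallest non-zero singular value}

The next proof reduces matters to Pick interpolation, in the manner of
Adamjan--Arov--Kre\u{\i}n theory \cite{Pe}.

\begin{proposition}\label{distance}
If $1\le r\le n/4$ and $x\in\R_r$, then
\[
\sigma_r(\Phi x)\le\dist(x,\R_{r-1})\le e^{Cr^2}L\,\sigma_r(\Phi x).
\]
\end{proposition}
\begin{proof}
The first inequality holds because $\Phi$ is a contraction. For the second, we may
by continuity assume that $x_k=\sum_{p=1}^rc_p\lambda_p^k$ with distinct non-zero
nodes and non-zero coefficients. Put $D=20r$. For some $j\in\{0,\dots,r\}$ the open
interval of radius $D/n$ about $2jD/n$ contains no $\log|\lambda_p|$. Replace $x_k$
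by $e^{-2jDk/n}x_k$. This does not increase $\sigma_r(\Phi x)$, and it decreases the
distance by a factor of at most $e^{80r^2}$. We may thus assume
$|\log|\lambda_p||\ge D/n$ for all $p$.

We first record two bounds for a sequence $g_j=\sum d_p\lambda_p^j$, $j\ge0$, which
only uses the nodes inside the disc:
\begin{equation}\label{decay}
\sum_{j\ge n/2}|g_j|^2\le\frac{\|g\|^2}{16},\qquad
|g_j|^2\le\frac r{j+1}\|g\|^2 .
\end{equation}
Let $\rho=e^{-D/(2n)}$ and $B(z)=\prod(z-\bar\lambda_p)/(1-\lambda_pz)$, the product
being over these nodes. The function $B^{-1}\sum g_jz^j$ is analytic on $|z|\ge1$
and at infinity, so its quadratic mean on $|z|=1/\rho$ is at most $\|g\|$. On that
circle each factor of $B$ is bounded by $(\rho^{-1}-\rho^2)/(1-\rho)\le3/\rho$. Thus
$\sum|g_j|^2\rho^{-2j}\le(3/\rho)^{2r}\|g\|^2$. The first bound follows since
$9^r\rho^{n-2r}\le(9e^{-5})^r\le1/16$. For the second, consider the maxima of
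$|g_j|^2/\|g\|^2$ over all such sequences. Their sum over $j$ is the dimension of
the space, and they do not increase with $j$, because the space is invariant under
the backward shift.

For a combination $g$ of all $r$ exponentials, let $g^-$ be the part with nodes
inside the disc, taken on $j\ge0$. Let $g^+$ be the remaining part, taken on
$j\le n$. Then \eqref{decay} applies to $g^-$ and to $(g^+_{n-j})$. Restricting $g$
to the half of $[0,n]$ on which the larger part is concentrated, we get
\begin{equation}\label{split}
\max(\|g^-\|,\|g^+\|)\le2\Big(\sum_{j=0}^n|g_j|^2\Big)^{1/2}.
\end{equation}

Let $(\sqrt{a_i}g_i)$, with $g_i=\sum d_p\lambda_p^i$, be a unit left singular
vector for $s=\sigma_r(\Phi x)$. Put $b(z)=\sum_{i=0}^n a_i\bar g_iz^i$. Then
$y_j=\sum_pc_pb(\lambda_p)\lambda_p^j$ has norm $s$ on $[0,n]$, and
$\sum_pd_pb(\lambda_p)=1$. After reversing the samples if necessary, the nodes
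inside the disc contribute at least $1/2$ in modulus to the last sum. Say that there
are $r'$ of them. By Pick's theorem \cite[Chapter~I]{Ga} there are $\alpha>0$ and a
Blaschke product $\theta=\sum\theta_jz^j$ of degree less than $r'$ such that
$b=\alpha\theta$ at these nodes. As $\sum(j+1)|\theta_j|^2=1+\deg\theta\le r$,
\[
\frac12\le\alpha\Big|\sum_j\theta_jg_j^-\Big|
\le\alpha\sqrt r\Big(\sum_{j\ge0}\frac{|g_j^-|^2}{j+1}\Big)^{1/2}.
\]
Since $a_i\ge1/(nL)$, \eqref{split} gives $\|g^\pm\|^2\le4nL$. The terms with
$j>n/2$ therefore sum to at most $8L$. For $j\le n/2$ we use $g^-=g-g^+$, the bound
$\sum_{j\le n}|g_j|^2/(j+1)\le L$, and $|g_j^+|^2\le8rL$ from \eqref{decay}. The
whole sum is at most $CrL^2$, whence $1/\alpha\le CrL$.

Regard $x^-$ as a functional on the Hardy space $H^2$. On the orthonormal basis
$z^j\theta$ of $\theta H^2$ it takes the values $y_j^-/\alpha$, and $\|y^-\|\le2s$
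by \eqref{split}. So $x^-$ is within $2s/\alpha$ of a sequence $x'$ which
annihilates $\theta H^2$. Such a sequence has order at most $r'-1$. Replacing $x^-$
by $x'$ moves $x$ into $\R_{r-1}$, by a distance of at most $CrLs$.
\end{proof}

\section{Construction of multipliers}

A multiplier which certifies optimality of $x$ corresponds to a matrix $W\in\W_x$
with $\Phi^*W=f-x$. This section shows that the equation can be solved stably,
wherever the nodes are.

\begin{theorem}\label{lift}
There is an absolute constant $C_0\ge1$ such that the following holds with
$\tau=C_0r^3L^4$. If $x$ has order $r$, $1\le r\le n$, then
$\Phi^*\W_x=\Sx_x$. Moreover, each $g\in\Sx_x$ equals $\Phi^*W$ for some
$W\in\W_x$ with $\|W\|\le\tau\|g\|$.
\end{theorem}

We prepare the proof with two propositions. Fix a non-zero $q\in\Pol_r$, let
$k=n-r$, and let $\varphi$ be as in Section~\ref{prelim}. For $w\in\T$ set
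\[
u=q\varphi^*,\qquad v=q\varphi,\qquad\theta=\frac{z\varphi}{\varphi^*},\qquad
G_w(z)=\frac{u(z)-\overline{\theta(w)}\,zv(z)}{1-\bar wz}.
\]
Here $\|u\|=\|v\|=1$ and $\theta$ is a Blaschke product of degree $k+1$. So $G_w/q$
is a polynomial of degree $k$ with simple zeros on $\T$, namely the other solutions
of $\theta(z)=\theta(w)$. By \eqref{CD}, the reproducing kernel $K$ of $q\Pol_k$ in
$L^2(m)$ satisfies
\begin{equation}\label{kernel}
K(z,w)=\overline{u(w)}\,G_w(z),\qquad K(w,w)=|u(w)|^2|\theta'(w)|,\qquad w\in\T .
\end{equation}
A tilde marks the same objects for $(2n,2r,q^2)$ in place of $(n,r,q)$. Thus
$\tilde\varphi$ has degree $2k$ and is orthonormal for $|q|^4dm$. We write
\[
A=16rL,\qquad\mu_w(z)=\big(1/n+|z-w|\big)^{-1}.
\]

\begin{proposition}\label{dirichlet}
We have $\sum_j(|u_j|^2+|v_j|^2)/a_j\le(r+2)L$. Moreover, for $z,w\in\T$,
\[
|\tilde u(z)|\le\sqrt A,\qquad|G_w(z)|+|\tilde G_w(z)|\le C\sqrt A\,\mu_w(z).
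\]
\end{proposition}
\begin{proof}
By \eqref{CD}, the mean of $K(z,z)$ over the circle $|z|^2=\rho$ is
\[
\frac{\sum|u_j|^2\rho^j-\sum|v_j|^2\rho^{j+1}}{1-\rho}.
\]
It tends to $k+1$ as $\rho\to1$, so $\sum(j+1)|v_j|^2-\sum j|u_j|^2=k+1$.
Equivalently,
\[
\sum_j(j+1)|u_j|^2+\sum_j(n+1-j)|v_j|^2=r+2,
\]
and the first claim follows from \eqref{weights}. The Cauchy--Schwarz inequality now
gives $\sum(|u_j|+|v_j|)\le\sqrt{2(r+2)L}\le\sqrt A$. The bound $\sqrt A$ also holds
for $\tilde u,\tilde v$, since $L$ at most doubles when $n$ does. It bounds the
numerator of $G_w$ on $\T$, and also each coefficient of $G_w$. Hence
$|G_w(z)|\le\sqrt A\min(n+1,|z-w|^{-1})$, and likewise for $\tilde G_w$ with $2n+1$.
\end{proof}

The main step compares the orthonormal polynomials of a weight with those of its
square.

\begin{proposition}\label{square}
On $\T$ we have $|\tilde\varphi|\le Cr^{5/2}L^{7/2}|\varphi|^2$.
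\end{proposition}
\begin{proof}
Fix $w\in\T$. It suffices to show that
\begin{equation}\label{goal}
|\tilde u(w)|\le CA^{3/2}(A+L^2)|u(w)|^2,
\end{equation}
since we can then cancel $|q(w)|^2$ and use continuity at the zeros of $q$.

\emph{Step 1: a polynomial which is large at $w$.} On $\T$ the function
$\tilde K(z,z)$ is at most $N$ and has mean $N-2r$. By \eqref{kernel} and
Proposition~\ref{dirichlet}, every arc $I$ satisfies
\[
\int_I|\tilde\theta'|\,dm\ge\big(Nm(I)-2r\big)/A .
\]
So $\tilde\theta$ maps each closed arc of measure $\min(1,(A+2r)/N)$ onto $\T$. We
can therefore choose $\lambda\in\T$ with $\tilde\theta(\lambda)=-\tilde\theta(w)$
and
\[
\ell:=1/n+|w-\lambda|\le CA/n .
\]
Then $|\tilde G_\lambda(w)|\ge2|\tilde u(w)|/\ell$.

\emph{Step 2: factorization.} Distribute the $2k$ zeros of $\tilde G_\lambda/q^2$,
in their order on $\T$, alternately between two factors. This gives
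$\tilde G_\lambda=F_1F_2$ with $F_1,F_2\in q\Pol_k$. Let $h=F_1/F_2$. Up to sign and
an additive constant, $\arg h$ is $\pi$ times the harmonic measure of a union of $k$
disjoint arcs. By moving a constant between the factors we can thus arrange that
$\re h>0$ in the disc, and that $|h(\zeta)|=1$ at $\zeta=(1-\ell/3)w$. (If $k=0$,
take $h=1$.)

Let $c\in\{w,\lambda\}$, $0<s\le4$ and $\zeta'=(1-s/4)c$. The Schwarz--Pick lemma
for maps into a half-plane gives
\[
|h(\zeta')|\le\frac{4|1-\bar\zeta\zeta'|^2}{(1-|\zeta|^2)(1-|\zeta'|^2)}
\le C\frac{(\ell+s)^2}{\ell s}.
\]
As in the usual proof of Kolmogorov's theorem on conjugate functions, we use
$|h|^{1/2}\le\sqrt2\re h^{1/2}$. The Poisson kernel at $\zeta'$ is at least
$1/(Cs)$ where $|z-c|\le s$. Since $\re h^{1/2}$ is positive and harmonic,
\begin{equation}\label{kolm}
\int_{|z-c|\le s}|h|^{1/2}dm\le Cs\,|h(\zeta')|^{1/2}
\le Cs\,\frac{\ell+s}{\sqrt{\ell s}}.
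\end{equation}
The same holds for $1/h$.

\emph{Step 3: the factors at $w$.} On $\T$ we have $|F_1|^2=|\tilde G_\lambda||h|$.
The reproducing property, \eqref{kernel} and Proposition~\ref{dirichlet} yield
\[
|F_1(w)|\le CA^{3/4}|u(w)|\int|h|^{1/2}\mu_\lambda^{1/2}\mu_w\,dm .
\]
Given $z$, let $c$ be the closer of $w,\lambda$ and $c'$ the other one. Then
$\ell+|z-c|\le3/\mu_{c'}(z)$, so
\[
\mu_\lambda^{1/2}\mu_w\le\mu_c\,\mu_{c'}^{1/2}\le\sqrt3\,\mu_c\,(\ell+|z-c|)^{-1/2}.
\]
For each of the two centers, cover $\T$ by the set $|z-c|\le1/n$ and the sets
$s/2<|z-c|\le s$, where $s=2^j/n\le4$. By \eqref{kolm} and $\ell\ge1/n$, the
integral is at most
\[
C\sum_s\frac{1}{s\sqrt{\ell+s}}\cdot s\,\frac{\ell+s}{\sqrt{\ell s}}
=\frac C{\sqrt\ell}\sum_s\sqrt{1+\ell/s}
\le\frac{C(L+\sqrt{n\ell})}{\sqrt\ell},
\]
where the sums run over $s=1/n,2/n,4/n,\dots\le4$. The same estimate holds for
$F_2$. Multiplying the two and using $n\ell\le CA$, we get
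\[
2|\tilde u(w)|/\ell\le|F_1(w)F_2(w)|\le CA^{3/2}(L^2+A)|u(w)|^2/\ell,
\]
which is \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lift}]
Associate with $W$ the polynomial $Y(z,w)=\sum\sqrt{a_i}\,\overline{W_{ij}}z^iw^j$.
Then $W\in\W_x$ if and only if the rows and columns of the coefficient matrix of $Y$
lie in $\ker H(x)=q\Pol_k$. Also, $\Phi^*W=g$ means that $Y(z,z)=\sum\bar g_jz^j$.
This shows $\Phi^*\W_x\subset\Sx_x$.

Conversely, let $\sum\bar g_jz^j=q^2p$ with $p\in\Pol_{2k}$. Since $\varphi$ and
$\varphi^*$ are coprime, we can write $p=\varphi^*p_1+\varphi p_2$ with
$\deg p_1<k$ and $\deg p_2\le k$. In
\[
\frac p{\varphi\varphi^*}=\frac{p_1}\varphi+\frac{p_2}{\varphi^*}
\]
the first term has only negative frequencies and the second only non-negative ones,
so the terms are orthogonal. Let $\beta=Cr^{5/2}L^{7/2}$ be the constant in
Proposition~\ref{square}. Using \eqref{BS} for both weights, we obtain
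\[
\|qp_1\|^2+\|qp_2\|^2=\int\frac{|p|^2}{|\varphi|^4}dm
\le\beta^2\int\frac{|p|^2}{|\tilde\varphi|^2}dm=\beta^2\|g\|^2 .
\]
Take $Y(z,w)=u(z)(qp_1)(w)+v(z)(qp_2)(w)$. Then $Y(z,z)=q^2p$ and the corresponding
$W$ lies in $\W_x$. By Proposition~\ref{dirichlet},
$\|W\|\le\sqrt{(r+2)L}\,\beta\|g\|$.
\end{proof}

\section{Convergence of dual ascent}

We can now prove the general criterion. The number $\tau$ is that of
Theorem~\ref{lift}.

\begin{theorem}\label{general}
Let $f\in\C^N$, $\sigma_0>0$ and $1\le r\le n$. Suppose that some $x^\circ\in\R_r$
satisfies
\[
12\tau\sqrt r\;\eta(f-x^\circ)\le\sigma_0\le\sigma_r(\Phi x^\circ)/9 .
\]
Then dual ascent is exact of order $r$, and
$\|x^\star-x^\circ\|\le2\sqrt{2r}\,\eta(f-x^\circ)$.
\end{theorem}
\begin{proof}
\emph{Step 1: the multiplier.} Write $\eta=\eta(f-x^\circ)$ and
$f-x^\circ=\Phi^*W_0$ with $\|W_0\|_\op=\eta$. Let $x^\star$ be a point of $\R_r$
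closest to $f$. By \eqref{pair},
\[
\|x^\star-x^\circ\|^2\le2\re\langle f-x^\circ,x^\star-x^\circ\rangle
\le2\sqrt{2r}\,\eta\,\|x^\star-x^\circ\| .
\]
So $\|x^\star-x^\circ\|\le2\sqrt{2r}\,\eta\le\sigma_0$. Hence $X^\star=\Phi x^\star$
has rank $r$, with $\sigma_r(X^\star)\ge8\sigma_0$. From now on $\W,\Sx,\Pi,P,Q$
refer to $x^\star$. By Proposition~\ref{normal} and Theorem~\ref{lift}, the vector
\[
f-x^\star-\Phi^*\Pi W_0=(x^\circ-x^\star)+\Phi^*(W_0-\Pi W_0)
\]
lies in $\Sx$. Its norm is at most $3\sqrt{2r}\,\eta$ by \eqref{proj}. Lifting it by
Theorem~\ref{lift} and adding $\Pi W_0$, we get $W^\star\in\W$ with
\[
\Phi^*W^\star=f-x^\star,\qquad
\|W^\star\|_\op\le(1+3\tau\sqrt{2r})\eta\le\sigma_0/2 .
\]

\emph{Step 2: optimality.} Put $\xi^\star=Jx^\star$. Let $\mathcal Z$ be the affine
space of points $Z_W=\xi^\star+(W,0)$ with $W\in\W$ and $\Phi^*W=f-x^\star$. These
points, like the iterates $Z^t$, lie in $Jf+\M^\perp$. For $\xi=(X,y)$ let
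$\mathcal L(\xi,Z)=\sigma_0^2\rank X+\|\xi-Z\|^2$. We claim that
\begin{equation}\label{growth}
\mathcal L(\xi,Z_W)-\mathcal L(\xi^\star,Z_W)\ge\tfrac34\|\xi-\xi^\star\|^2
\end{equation}
in each of the cases
\[
\text{(a) }\|W\|_\op\le\sigma_0/2,\qquad
\text{(b) }\|W\|_\op\le2\sigma_0\text{ and }\rank X=r .
\]
Indeed, four times the difference of the two sides is at least
\[
(2\sigma_0)^2(\rank X-r)+\|X-(X^\star+4W)\|^2-\|4W\|^2 .
\]
The non-zero singular values of $X^\star+4W$ are those of $X^\star$ together with
those of $4W$. In case (a) the level $2\sigma_0$ separates the two groups. In case
(b) those of $X^\star$ are the $r$ largest. In both cases the expression is
non-negative by the Eckart--Young theorem.

Take $W=W^\star$ and $\Lambda^\star=2(Jf-Z_{W^\star})\in\M^\perp$. Then
\eqref{growth} reads
\[
\N(\xi)\ge\N(\xi^\star)-\re\langle\Lambda^\star,\xi\rangle
+\tfrac34\|\xi-\xi^\star\|^2\qquad\text{for all }\xi .
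\]
The right side is convex, so it is also a lower bound for $\N^{**}$. Its linear term
vanishes on $\M$. This proves (i) and (ii) of Definition~\ref{def}.

\emph{Step 3: convergence.} We use a standard Fej\'er argument. Let
$e_t=\|\xi^{t+1}-\xi^\star\|$, so that $\|x^{t+1}-x^\star\|\le e_t$. The point
$\xi^{t+1}$ minimizes $\mathcal L(\cdot,Z^t)$. Whenever \eqref{growth} holds for
$\xi=\xi^{t+1}$, it follows that
$2\re\langle Z^t-Z_W,\xi^{t+1}-\xi^\star\rangle\ge\frac34e_t^2$. Now
$Z^t-Z_W\in\M^\perp$, and $Z^t-Z^{t+1}$ is half the projection of
$\xi^{t+1}-\xi^\star$ onto $\M^\perp$. Therefore
\begin{equation}\label{fejer}
\|Z^{t+1}-Z_W\|^2\le\|Z^t-Z_W\|^2-\tfrac18e_t^2 .
\end{equation}
For $W=W^\star$ this holds at every step, and
$\|Z^0-Z_{W^\star}\|\le\|W^\star\|\le\sqrt{n+1}\,\sigma_0/2$. Hence
\begin{equation}\label{sum}
\sum_{t\ge0}e_t^2\le2(n+1)\sigma_0^2 .
\end{equation}

\emph{Step 4: the rate.} Call $t$ \emph{good} if $e_t\le\sigma_0/(4\tau)$. By
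\eqref{sum}, all but at most $32(n+1)\tau^2$ indices are good. Let $t$ be good and
$X=\mathfrak S(Z_1^t)$. Since $X$ has no singular value in $(0,\sigma_0)$ and is
within $\sigma_0/4$ of $X^\star$, it has rank $r$. We have $Z^t=\xi^{t+1}+(V,0)$,
where $\|V\|_\op\le\sigma_0$, $X^*V=0$ and $VX^*=0$. Thus
\[
\|PV\|\le\frac{\|(X^\star-X)^*V\|}{\sigma_r(X^\star)}\le\frac{e_t}8 .
\]
The same bound holds for $\|VQ\|$, so $\|V-\Pi V\|\le e_t/4$. The vector
\[
f-x^\star-\Phi^*\Pi V=J^*(\xi^{t+1}-\xi^\star)+\Phi^*(V-\Pi V)
\]
lies in $\Sx$ and has norm at most $5e_t/4$. Lifting it and adding $\Pi V$ shows that
\[
d_t:=\dist(Z^t,\mathcal Z)\le\tfrac54(1+\tau)e_t\le3\tau e_t .
\]
If $Z_W$ is the point of $\mathcal Z$ closest to $Z^t$, then
$\|W-V\|\le d_t+e_t\le\sigma_0$. We are therefore in case (b), and \eqref{fejer}
gives
\[
e_t^2\le8d_t^2,\qquad d_{t+1}^2\le\Big(1-\frac1{72\tau^2}\Big)d_t^2 .
\]
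This proves geometric convergence after the last index that is not good. Since
$d_t\le\sigma_0$ for good $t$, a run of $C\tau^2\log(2/\delta)$ good indices ends
with $e_t\le\delta\sigma_0$. Such a run occurs within the first
$CN\tau^4\log(2/\delta)$ steps, which gives (iii).
\end{proof}

\section{Least squares fitting of exponentials}

\subsection{Arbitrary data}

\begin{proof}[Proof of Theorem \ref{main}]
Let $x^\circ$ be a point of $\R_r$ closest to $f$, and put $g=f-x^\circ$. For a unit
vector $y\in\R_1$, the point $x^\circ+\langle g,y\rangle y$ lies in $\R_{r+1}$ and
lowers the squared error by $|\langle g,y\rangle|^2$. Hence $\nu(g)\le\Delta_{r+1}$.
By Proposition~\ref{noise}, the left inequality in \eqref{elbow} gives
$12\tau\sqrt r\,\eta(g)\le\sigma_0$.

Let $x'$ be a point of $\R_{r-1}$ closest to $x^\circ$, at distance $d$. By
\eqref{pair},
\[
\Delta_r^2\le\|f-x'\|^2-\|g\|^2\le d^2+2\sqrt{2r}\,\eta(g)\,d\le(d+\sigma_0)^2 .
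\]
The right inequality in \eqref{elbow} now gives $d\ge\Delta_r/2$. Together with
Proposition~\ref{distance} it also gives $\sigma_r(\Phi x^\circ)\ge9\sigma_0$, so
Theorem~\ref{general} applies. In the situation of the last statement we have
$\Delta_{r+1}\le\sigma_0/\Gamma$ and $\Delta_r\ge\Gamma\sigma_0$, which implies
\eqref{elbow}.
\end{proof}

\subsection{Signals in white noise}

\begin{proof}[Proof of Theorem \ref{gauss}]
The first claim follows from Theorem~\ref{general} and the Gaussian part of
Proposition~\ref{noise}. The second follows from Proposition~\ref{distance}. For the
third, the two laws of $f$ have Kullback--Leibler divergence
$\dist(x^\circ,\R_{r-1})^2/\varepsilon^2\le1/4$. By Pinsker's inequality their total
variation distance is less than $1/2$. So no event has probability at least $3/4$
under one law and at most $1/4$ under the other.
\end{proof}

We end by showing that the ordinary Hankel matrix, rescaled to be a contraction,
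cannot take the place of $\Phi$.

\begin{proposition}\label{flat}
Replace \eqref{weights} by $a_i=1/(n+1)$. Let $f$ be a sinusoid $ce^{i\omega k}$ plus
noise as in Theorem~\ref{gauss}, and suppose that $|c|/\varepsilon\to0$ as
$N\to\infty$. Then the probability that (i) and (ii) of Definition~\ref{def} hold
with $r=1$ for some $\sigma_0$ tends to zero.
\end{proposition}
\begin{proof}
Suppose that they hold. The finite convex function $\N^{**}$ has a subgradient in
$\M^\perp$ at $\xi^\star=Jx^\star$. So $\xi^\star$ minimizes $\mathcal L(\cdot,Z)$
for some $Z\in Jf+\M^\perp$. Then $Z=\xi^\star+(W,0)$ with $\Phi^*W=f-x^\star$, and
$\Phi x^\star$ is a best rank one approximation of $\Phi x^\star+W$. Hence
$\|W\|_\op\le\|x^\star\|=\nu(f)$.

The corner entries of $W$ are $\sqrt{n+1}\,(f_k-x_k^\star)$ for $k=0,2n$. Since
$|x_k^\star|$ is monotone in $k$, it is at most $\|x^\star\|/\sqrt N$ at one of these
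two indices. Therefore
\[
\min(|f_0|,|f_{2n}|)\le2\nu(f)/\sqrt{n+1}.
\]
The norm $\nu$ does not depend on the weights. By \eqref{pair} and
Proposition~\ref{noise}, applied with the weights \eqref{weights}, we have
$\nu(f)\le|c|\sqrt N+CL^{3/2}\varepsilon$ with probability at least $1-1/N$. The
right side of the display is then $o(\varepsilon)$, and the probability that $|f_0|$
or $|f_{2n}|$ is that small tends to zero.
\end{proof}

\end{document}
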